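# Counting or Negligibility: The Structure of Ordinal Preadditive Confidence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that lift every finite plausibility preorder on states to a preadditive strict partial order on events, using only the relative positions of the states involved. Neither completeness nor negligibility is assumed. We prove that every such rule is refined by one of three lexicographic rules. Moreover, if a rule ever prefers an event to a larger one, then a fixed number of states outweighs any number of states below them.

We then consider rules that are insensitive to a uniform splitting of states. When equally plausible states cancel, we give the full list on weak orders. On partial preorders we obtain eleven explicit rules, and bounded-ratio rules that are determined up to squaring their parameter. When equally plausible states need not cancel, the rules with negligibility on weak orders form, apart from threshold comparisons, a one-parameter family joining discrimax likelihood to big-stepped probability.

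## 1 Introduction

An agent can often rank states by plausibility without being able to assign them probabilities. The ranking must then be lifted to events. Possibility theory, and its extension to partial orders by Halpern (1997), compares the best states of two events. Holliday and Icard (2013) match the states of one event with distinct states of the other. Big-stepped probabilities (Snow 1999) make each state outweigh all less plausible states together.

Dubois and Fargier (2004) asked how such qualitative comparisons can coexist with de Finetti's preadditivity axiom. They characterized two solutions. One is discrimax likelihood, whose indifference is not transitive. The other is the leximax order induced by big-stepped probabilities. Both characterizations postulate that less plausible states are negligible. This leaves open where negligibility comes from, and what other solutions exist.

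Some parts of the answer are known. For complete and transitive relations, ordinal invariance leads to lexicographic rules. This appears in social choice (d'Aspremont and Gevers 1977) and in Lindner's (2017) classification of invariant monomial preorders. For partial orders, Jouannaud and Lescanne (1982) proved that the multiset order of Dershowitz and Manna (1979) is maximal among extensions that depend monotonically on the underlying order. Martin (1989) described multiset orders by convex cones. We know of no classification covering the incomplete or quasi-transitive rules, which include discrimax.

This paper studies all these rules together. The main finding is a dichotomy: a rule either never lets plausibility overturn cardinality, or it exhibits negligibility. We describe both sides, and find a continuum of rules between the two solutions of Dubois and Fargier. Their theorems concern one relation on one state space. Ours concern a rule applied uniformly to all finite state spaces, and this uniformity replaces the negligibility postulate.

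Section 2 gives the setting and Section 3 the examples. Section 4 proves the characterization results.

## 2 An Ordinal Setting for Liftings

### 2.1 Liftings and Their Axioms

A *state space* is a finite nonempty set $S$ with a preorder $\ge$. Its strict part is $>$, and equivalent states are called *tied*. Impossible states are assumed to have been removed.

**Definition 1** *A lifting assigns to each state space an irreflexive and transitive relation $\succ$ on $2^S$ satisfying:*

**CON**: $\{s\}\succ\emptyset$, *and* $s>t$ *implies* $\{s\}\succ\{t\}$.

**ADD**: *if* $C\cap(A\cup B)=\emptyset$, *then* $A\succ B\iff A\cup C\succ B\cup C$.

**ORD**: *if an isomorphism between the preorders induced on $A\cup B$ and $A'\cup B'$, possibly in different spaces, maps $A$ onto $A'$ and $B$ onto $B'$, then* $A\succ B\iff A'\succ B'$.

Putting $A\succeq B$ unless $B\succ A$ gives a complete, quasi-transitive CP-relation in the sense of Dubois and Fargier. A lifting *refines* another if it contains it on every space. It *respects counting* if $A\succ B$ always implies $|A|\ge|B|$.

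The following axioms are assumed only where stated.

**REP** (replication): $A\succ B$ in $S$ iff $A\times[n]\succ B\times[n]$ in $S\times[n]$, where $[n]=\{1,\dots,n\}$ and pairs are ranked by their first coordinate.

**TIE**: replacing a state of an event by a tied state outside it changes no comparison involving that event.

**PER** (persistence): adding strict comparisons between states, while keeping the same ties, preserves $\succ$.

REP says that adding an irrelevant variable to the language has no effect. TIE holds whenever $\succ$ is the strict part of a preadditive preorder in which tied states are indifferent. PER reads incomparability as missing information.

We also consider liftings defined only on weak orders, or only on partial orders. A lifting of weak orders extends to all preorders by unanimity: accept a comparison if every linear extension of the order on tie classes accepts it. This extension satisfies ORD, because a linear extension of a subposet extends to the whole poset. It also satisfies PER and inherits REP. Thus PER is no restriction on weak orders.

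The next lemma is classical for comparative probabilities.

**Lemma 1** *Suppose $A\succ B$ and $A'\succ B'$, where $A\cap B$, $A'\cap B'$, $A\cap A'$ and $B\cap B'$ are empty. Then $A\cup A'\succ B\cup B'$.*

*Proof.* By ADD,
$$A\cup(A'\setminus B)\succ B\cup A'\succ B'\cup(B\setminus A').$$
Use transitivity and add $A'\cap B$ to both sides. ∎

### 2.2 Configurations and Cones

Vectors will have rational coordinates indexed by a finite poset $X$, and $\delta_u$ is the unit vector at $u$. We write $x(U)$ for the total weight of $U$, and put
$$e(x)=x(X),\qquad d(x)=\max\{-x(U): U\text{ is an upset of }X\}.$$
The *excess* $e$ is additive. The *deficit* $d$ is nonnegative and subadditive. The *net vector* of events $A,B$ gives each tie class $u$ the weight $|A\cap u|-|B\cap u|$.

Match as much negative weight as possible with positive weight lying above it. By the deficiency form of Hall's theorem, the unmatched negative weight is $d(x)$. Hence
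$$x=y+f-g,\qquad g(X)=d(x),\quad f(X)=e(x)+d(x),\tag{1}$$
where $0\le f\le x^+$, $0\le g\le x^-$, and $y$ is a nonnegative combination of vectors $\delta_u-\delta_v$ with $u>v$.

Let $\mathcal D=\{x\ne0:d(x)=0\}$. By (1), it is generated by the $\delta_u$ and the $\delta_u-\delta_v$ with $u>v$. We say that $x$ *dominates* $y$ if $x-y\in\mathcal D\cup\{0\}$.

**Definition 2** *A cone is a class $K$ of nonzero vectors that contains $\mathcal D$, is closed under sums and positive rational multiples, and in which membership depends only on the isomorphism type of a vector on its support.*

We may therefore insert or delete points of weight zero freely. A vector dominating a member of a cone belongs to that cone.

A *configuration* is a pair $(\alpha,\beta)$ of nonnegative vectors. Disjoint events $A,B$ give a configuration by counting their states in each class, and we call it *accepted* if $A\succ B$. Under REP, acceptance extends to rational configurations by clearing denominators. A *reduction* subtracts from both $\alpha$ and $\beta$ a vector $\tau$ with $0\le\tau\le\min(\alpha,\beta)$.

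**Proposition 1** *Under REP, accepted configurations are closed under sums, positive multiples and reductions. The class $K=\{x:(x^+,x^-)\text{ is accepted}\}$ is a cone, and $A\succ B$ implies that the net vector belongs to $K$. Under TIE the converse also holds. Every cone defines in this way a lifting satisfying REP and TIE.*

*Proof.* Sums follow from Lemma 1 and multiples from REP. For a reduction, clear denominators and take two copies $(A,B)$, $(A',B')$ of the configuration. In each class $u$, identify $\tau(u)$ states of $A$ with states of $B'$, and as many states of $A'$ with states of $B$. Lemma 1 and ADD show that $(2\alpha-2\tau,2\beta-2\tau)$ is accepted.

Together with CON and irreflexivity, these properties show that $K$ is a cone containing the net vector of every accepted comparison. Under TIE we can make $A$ and $B$ overlap as much as possible in each class, so only their net vector matters. The last assertion follows directly from Definition 2. ∎

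## 3 Examples of Preadditive Liftings

### 3.1 Dominance and Leximax

The cone $\mathcal D$ gives the matching rule, or stochastic dominance.

Let $\mathcal T$ consist of the nonzero vectors that are positive at every maximal point of their support. If $x,y\in\mathcal T$, then $x+y$ is positive at every maximal point of the union of their supports. Hence $\mathcal T$ is a cone. It gives the multiset order, which on weak orders is the leximax order of big-stepped probabilities.

Dually, let $\mathcal B$ consist of the nonzero vectors that are negative at every minimal point of their support. It too is closed under sums. We write $\mathcal A$ for the class of all nonzero vectors. A superscript $0$ denotes restriction to $e=0$.

### 3.2 Counting Rules

Let $\mathcal C$ consist of the vectors in $\mathcal T\cap\mathcal B$ having total weight zero on each connected component of their support. Connectivity refers to the comparability graph.

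This class is closed under sums. Indeed, the maximal and minimal points of the union of two supports survive in the sum. Any path in that union can be rerouted through such points, so cancellation splits no component.

A *counting cone* has the form
$$\{x\in G:e(x)>0\}\cup H,$$
where
$$G\in\{\mathcal A,\mathcal T\},\qquad H\in\{\mathcal D^0,\ \mathcal C,\ \mathcal T^0\cap\mathcal B^0,\ \mathcal T^0,\ \mathcal B^0\},\qquad H\subseteq G.$$
There are nine, since only $(G,H)=(\mathcal T,\mathcal B^0)$ is excluded. To distinguish the choices of $H$, list weights from the top. Use the chain $(1,-2,2,-1)$, the two unrelated chains $(2,-1)$ and $(1,-2)$, and the chains $\pm(1,-2,1)$.

We call $(\mathcal A,\mathcal T^0)$ *count-then-leximax* and $(\mathcal A,\mathcal B^0)$ *count-then-leximin*.

### 3.3 Bounded-Ratio Rules

For real $c>1$ and $G\in\{\mathcal A,\mathcal T\}$, the class
$$\mathcal D\cup\{x\in G:e(x)>(c-1)d(x)\}$$
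is a cone. The quantity $e(x)-(c-1)d(x)$ is the minimum of $\sum_u x(u)w(u)$ over order-preserving weights $w$ with values in $[1,c]$. So the inequality says that $P(A)>P(B)$ for all order-preserving probabilities in which no state is more than $c$ times as probable as another. These are ordered versions of the density-ratio classes of DeRobertis and Hartigan (1981).

### 3.4 Supermajority Rules

Fix $\rho\in[1,\infty]$. For each maximal tie class of $A\triangle B$, let $a$ and $b$ count its states in $A\setminus B$ and $B\setminus A$. Put $A\succ_\rho B$ if $A\ne B$ and every such class has $b=0$ or $a>\rho b$.

This condition survives sums. It also survives reductions, because $\rho\ge1$. The configuration of $(A\setminus C,C\setminus A)$ is a reduction of the sum of those of $(A\setminus B,B\setminus A)$ and $(B\setminus C,C\setminus B)$. Hence $\succ_\rho$ is transitive, and it is a lifting satisfying REP and PER. The case $\rho=\infty$ is discrimax.

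## 4 Characterizing Preadditive Liftings

### 4.1 Negligibility Is Forced

**Theorem 1** *If a lifting does not respect counting, there is an $m\ge1$ such that any $m$ states are preferred to every set of states lying strictly below all of them. One may take $m=|A|$ for any disjoint $A,B$ with $A\succ B$ and $|A|<|B|$. This also holds for liftings of weak orders or of partial orders.*

*Proof.* Take such $A,B$. By CON and Lemma 1, $A$ is nonempty. Let $E$ have $m$ states, all above every state of $F$. By ORD we may discard other states and insert new ones between $E$ and $F$.

If $|F|\le m+1$, insert a copy of $A\cup B$. CON and Lemma 1 give $E\succ A\succ B\succ F$.

For larger $F$, insert a set $E'$ of $m$ states and choose $f\in F$. The first case and induction on $|F|$ give $E\succ E'\cup\{f\}\succ F$. ∎

Similar iterations appear in the study of non-aggregation in social choice (Fleurbaey and Tungodden 2010).

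### 4.2 The Classification of Cones

By Proposition 1, the next theorem describes the liftings satisfying REP and TIE. Under REP alone, it describes the comparisons in which no state of $A\setminus B$ is tied with a state of $B\setminus A$.

**Theorem 2** *Let $K$ be a cone. Put $G=\mathcal T$ if $K\subseteq\mathcal T$, and $G=\mathcal A$ otherwise. Exactly one of the following holds.*

*(a) $K=\mathcal D$.*

*(b) For some real $c>1$,*
$$\{x\in G:e(x)>(c^2-1)d(x)\}\subseteq K\subseteq\{x\in G:e(x)\ge(c-1)d(x)\}.$$
*Under PER, $c^2$ can be replaced by $c$.*

*(c) $K$ is one of the nine counting cones.*

*(d) $K=\mathcal T$.*

The main tool compresses an arbitrary comparison to four points.

**Lemma 2** *Let $x\in K$ have excess $e\ge0$, and let $U$ be an upset of its support with $x(U)=-1$. Let $u,v$ be incomparable points strictly between $p$ and $q$, with $p>q$. For all rational $\varepsilon,\eta>0$, $K$ contains*
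$$E(\varepsilon,\eta)=\varepsilon\delta_p-(1+\varepsilon)\delta_v+(1+e+\eta)\delta_u-\eta\delta_q.$$
*If $U$ is a single point, $\varepsilon=0$ is allowed.*

*Proof.* Let $X$ be the support, $L=X\setminus U$, and $M=\sum_s|x(s)|$. Order $X\times[n]$ by putting $(s,i)>(t,j)$ in two cases:

- $i=j$ and $s>t$;
- $i<j$, and $s\in U$ or $t\in L$.

Since $U$ is an upset, this is a partial order. It induces the original order on each copy of $X$, so the average $\bar x$ of the $n$ copies of $x$ belongs to $K$.

Add $v$ below $U\times[n]$, $u$ above $L\times[n]$, a top point $p$ and a bottom point $q$. The points $u,v$ remain incomparable. Split $E(\varepsilon,\eta)-\bar x$ into its restrictions to
$$\{p,v\}\cup(U\times[n])\qquad\text{and}\qquad\{u,q\}\cup(L\times[n]).$$
Both have total weight zero.

A proper nonempty upset of the first part consists of $p$, some complete copies of $U$, and part of one further copy. Its weight is at least $\varepsilon-M/n$, and at least $\varepsilon$ if $U$ is a single point. Likewise, a proper nonempty upset of the second part has weight at least $\eta-M/n$. For large $n$, therefore, $E(\varepsilon,\eta)$ dominates $\bar x$. ∎

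**Lemma 3** *If $z\ne0$ and $z\notin\mathcal T$, some sum of two isomorphic copies of $z$ has its negative in $\mathcal T$. The same holds with $\mathcal B$ in place of $\mathcal T$.*

*Proof.* Let $w$ be a negative maximal point of the support $X$. Take a disjoint copy $X'$, with corresponding point $w'$. Put $w$ above $X'\setminus\{w'\}$ and $w'$ above $X\setminus\{w\}$. This preserves the order within each copy, and the only maximal points are $w,w'$. The other assertion is dual. ∎

*Proof of Theorem 2.* The four cases are clearly exclusive.

**Step 1: negative excess.** Suppose some member of $K$ has $e<0$. Theorem 1 and scaling give $\delta_u-N\delta_v\in K$ for all $u>v$ and all $N>0$. Every negative point of a vector in $\mathcal T$ lies below a positive point, so $\mathcal T\subseteq K$. As $0\notin K$, Lemma 3 gives $K=\mathcal T$.

From now on assume $e\ge0$ on $K$ and $K\ne\mathcal D$. Define
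$$c=1+\inf\{e(x)/d(x):x\in K,\ d(x)>0\}.$$
Then $1\le c<\infty$ and $e\ge(c-1)d$ on $K$. Put $\bar c=c$ under PER, and $\bar c=c^2$ otherwise.

**Step 2: an exchange rate.** We claim that on a chain $p>v>u$,
$$\lambda\delta_u-\delta_v+\varepsilon\delta_p\in K\qquad(\lambda>\bar c,\ \varepsilon>0),\tag{2}$$
and that $\varepsilon=0$ is allowed if $G=\mathcal A$.

For rational $\mu>c$, choose $x\in K$ with $d(x)=1$ and $1+e(x)<\mu$. Lemma 2 and dominance give
$$\mu\delta_u-\delta_v+\varepsilon\delta_p\in K$$
whenever $u,v$ are incomparable and below $p$. Under PER we may add the relation $v>u$, which proves (2).

Without PER, insert into the chain a point $w<p$ incomparable with $u$ and $v$. Then $K$ contains
$$\mu(\mu\delta_u-\delta_w+\varepsilon\delta_p)+(\mu\delta_w-\delta_v+\varepsilon\delta_p).$$
Choosing $\mu^2<\lambda$ proves (2).

If $G=\mathcal A$, apply Lemma 2 to a member of $K$ with a negative maximal point, taking that point as $U$. We obtain $\nu\delta_u-\delta_v\in K$ for some $\nu>0$ and all incomparable $u,v$. Using this twice, through a new isolated point, gives $\nu^2\delta_u-\delta_p\in K$ on the chain. Adding $\varepsilon$ times this vector to (2) removes $p$ and increases $\lambda$ by an arbitrarily small amount. The claim follows.

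**Step 3: the lower inclusion.** Let $x\in G$ satisfy $e(x)>(\bar c-1)d(x)$. Choose rational $\lambda>\bar c$ with $e(x)>(\lambda-1)d(x)$, and add a bottom point $u$. By (1), $x$ dominates
$$\sum_v g(v)(\lambda\delta_u-\delta_v)+\bigl(e(x)-(\lambda-1)d(x)\bigr)\delta_u.$$
If $G=\mathcal A$, this vector belongs to $K$ by Step 2.

If $G=\mathcal T$, first set aside a little weight at every maximal point of the support, preserving all signs and the strict inequality. Decompose the remainder in the same way. Every negative point lies below a maximal one, so the weight set aside supplies the terms $\varepsilon\delta_p$ required in (2). Again $x\in K$.

For $c>1$ this proves (b). For $c=1$ it shows that the members of $K$ with $e>0$ are exactly those of $G$. It remains to determine $K^0$.

**Step 4: the cases $K^0\not\subseteq\mathcal T$ and $K^0\not\subseteq\mathcal B$.** In the first case, Lemma 2 gives
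$$(1+\eta)\delta_u-\delta_v-\eta\delta_q\in K$$
for incomparable $u,v$ above $q$. Combine two such vectors through a new point above $q$, as in Step 2. This yields
$$\delta_u-\delta_v+\varepsilon(\delta_u-\delta_q)\in K\qquad(v>u>q,\ \varepsilon>0).\tag{3}$$

Let $x\in\mathcal B^0$. Below each positive point $u$ choose a negative point $q(u)$. For small $\varepsilon$, the vector $x'=x-\varepsilon\sum_u(\delta_u-\delta_{q(u)})$ has the same signs as $x$. With a new top point $v$,
$$x'=\sum_{x'(u)>0}x'(u)(\delta_u-\delta_v)+\sum_{x'(t)<0}|x'(t)|(\delta_v-\delta_t).$$
Thus $x\in K$ by (3). Lemma 3 now gives $K^0=\mathcal B^0$.

For the second case, negate the vectors of $K^0$, reverse their posets, and adjoin all vectors with $e>0$. The result is a cone to which the first case applies. Hence $K^0=\mathcal T^0$.

**Step 5: the case $\mathcal D^0\ne K^0\subseteq\mathcal T\cap\mathcal B$.** Some member of $K^0$ has positive deficit. Lemma 2 gives
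$$\varepsilon(\delta_p-\delta_q)+\delta_u-\delta_v\in K\qquad(\varepsilon>0)\tag{4}$$
for incomparable $u,v$ strictly between $p$ and $q$. Passing through a third point, incomparable with both, extends (4) to all $u,v$ in this interval.

Fix $x\in\mathcal T^0\cap\mathcal B^0$. No point of its support is both maximal and minimal. Let
$$\sigma=\sum(\delta_p-\delta_q),$$
summing over pairs $p>q$ with $p$ maximal and $q$ minimal. Replace each maximal point $p$ by a chain $p>p^*$ and each minimal point $q$ by a chain $q^*>q$, giving the new points weight zero. For all other points put $s^*=s$.

The vectors $y$ such that $\varepsilon\sigma\pm y\in K$ for every $\varepsilon>0$ form a linear space $\Lambda$. If $s>t$ in the support, then $s^*$ and $t^*$ lie strictly between the two points of some pair occurring in $\sigma$. By (4), $\delta_{s^*}-\delta_{t^*}\in\Lambda$. Consequently $\Lambda$ contains every vector on the starred points that has total zero on each component.

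For small $\varepsilon$, $x-\varepsilon\sigma$ has the same signs as $x$. Moving its weight from each $s$ to $s^*$ gives a vector $x'$ that it dominates, with the same component totals as $x$. If $x\in\mathcal C$, then $x'\in\Lambda$, so $x\in K$. Hence $\mathcal C\subseteq K^0$.

Finally, suppose $z\in K^0\setminus\mathcal C$. After scaling, its support splits into unrelated parts of weights $1$ and $-1$. Take starred points $u,v$ in different components of $x$. Insert the first part into an interval from $\sigma$ containing $u$, and the second into one containing $v$. The parts remain unrelated, so this copy of $z$ belongs to $K$.

On the enlarged poset, (4) gives $\delta_u-\delta_v-z\in\Lambda$. Therefore $\varepsilon\sigma+\delta_u-\delta_v\in K$ for all $\varepsilon>0$. Exchanging $u$ and $v$ shows that $\delta_u-\delta_v\in\Lambda$. Thus $x'\in\Lambda$ for every $x\in\mathcal T^0\cap\mathcal B^0$, and $K^0=\mathcal T^0\cap\mathcal B^0$. This completes (c). ∎

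### 4.3 The Full List on Weak Orders

On a chain, call the partial sums of a vector, read from the top, its *leads*. Dominance is pointwise comparison of leads. Put
$$\Theta_c=\{x:d(x)>0,\ e(x)=(c-1)d(x)\}.$$

**Theorem 3** *The liftings of weak orders satisfying REP and TIE are exactly dominance, leximax, seven counting rules, and the rules given by*
$$\mathcal D\cup\{x\in G:e(x)>(c-1)d(x)\}\cup H.$$
*Here $c>1$, $G\in\{\mathcal A,\mathcal T\}$, and $H\subseteq G$ is one of*
$$\emptyset,\quad\Theta_c\cap\mathcal T\cap\mathcal B,\quad\Theta_c\cap\mathcal T,\quad\Theta_c\cap\mathcal B,\quad\Theta_c.$$

This gives two rules for each irrational $c$ and eight for each rational $c$.

*Proof.* Extend the lifting by unanimity and apply Theorem 2 with PER. On chains $\mathcal C=\mathcal T^0\cap\mathcal B^0$, which leaves seven counting rules. Only $K\cap\Theta_c$ in case (b) remains to be found. Normalize its members by $d=1$. On the chain $p>v>u>q$, the vector $E(\varepsilon,\eta)$ has leads $\varepsilon,-1,e+\eta,e$.

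If $x\in K\cap\Theta_c$, Lemma 2 and PER give $E(\varepsilon,\eta)\in K$ for all $\varepsilon,\eta>0$.

If $x\notin\mathcal T$, we can also take $\varepsilon=0$. Let its top weight be $-\gamma$. Perform the averaging on a chain, with the copies of $U$ above $v$ and those of $L$ below $u$, but list the $n$ top points first. Every lead above $v$ is then at most
$$\max\{0,\ (M-(n-1)\min(1,\gamma))/n\},$$
which is zero for large $n$. Symmetrically, and independently, we can take $\eta=0$ if $x\notin\mathcal B$.

Every normalized $y\in\Theta_c$ dominates a copy of some $E(\varepsilon,\eta)$. If $y\in\mathcal T$, place $p,v$ just below its first point and take $\varepsilon>0$ small. Otherwise place $v$ on top and take $\varepsilon=0$. Treat $u,q,\eta$ symmetrically, according to whether $y\in\mathcal B$.

Thus, along with $x$, the cone contains every $y\in\Theta_c$ that belongs to each of $\mathcal T,\mathcal B$ containing $x$.

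Suppose $K\cap\Theta_c$ contains $x\notin\mathcal T$ and $x'\notin\mathcal B$. Interleave them so that their least leads occur together, $x$ starts first, and $x'$ ends last. Their sum belongs to $K\cap\Theta_c$ and to neither $\mathcal T$ nor $\mathcal B$. This leaves exactly the five choices of $H$.

Conversely, $e-(c-1)d$ is superadditive and nonnegative on each listed class. If it vanishes on a sum, both summands lie in $H\cup\mathcal D^0$. Closure under sums now follows from $\mathcal D^0\subseteq\mathcal T\cap\mathcal B$. ∎

### 4.4 From Discrimax to Big-Stepped Probabilities

We now drop TIE. The numbers $a,b$ are those of Section 3.4.

**Theorem 4** *Suppose a lifting satisfies REP and PER and does not respect counting. There is a unique $\rho\in[1,\infty]$ such that:*

- *$A\succ_\rho B$ implies $A\succ B$;*
- *$A\succ B$ implies $a\ge\rho b$ in every maximal class of $A\triangle B$ with $b>0$.*

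*The lifting equals $\succ_\rho$ if $\rho$ is irrational or infinite. If $\rho=1$, it is either $\succ_1$ or leximax. For liftings of weak orders, PER need not be assumed.*

*Proof.* By Proposition 1 and Theorem 2, $K=\mathcal T$. Let $\rho$ be the infimum of $a/b$ over the maximal classes with $b>0$ of all accepted configurations, with $\inf\emptyset=\infty$. Accepted net vectors lie in $\mathcal T$, so $\rho\ge1$. The second assertion holds by definition.

Take an accepted $(\alpha,\beta)$ with a maximal class $w$ carrying $(a,b)$. By PER, put $w$ above all other classes. Insert $r$ below $w$ and above the others. Let $\alpha',\beta'$ be the restrictions of $\alpha,\beta$ to those other classes. Add the accepted configuration $(\varepsilon\delta_r,\alpha')$, add $(\beta',0)$, and reduce. We find that
$$(a\delta_w+\varepsilon\delta_r,\ b\delta_w)\text{ is accepted whenever }w>r,\ \varepsilon>0.\tag{5}$$

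Suppose $A\succ_\rho B$, and add a bottom class $r$. For each maximal class carrying $(a,b)$ with $b>0$, the definition of $\rho$ provides a scaled instance of (5) with weights $(a',b)$, where $a'<a$.

Form another configuration from the remaining $A$-weight on maximal classes, all $B$-weight on the other classes, and enough $B$-weight at $r$ to cancel these instances. It has no class with weight on both sides, and its net vector is in $\mathcal T$. So it is accepted. Summing, adding the unused $A$-weight, and reducing at $r$ gives $A\succ B$.

The two assertions determine $\rho$. They also determine the lifting when equality $a=\rho b$ is impossible.

Finally, let $\rho=1$ and suppose the lifting differs from $\succ_1$. Then (5) holds with $a=b>0$. Consider any configuration with net vector $x\in\mathcal T$. Supply each of its ties by a scaled instance of (5), using a new bottom class $r$. Subtracting weight at $r$ leaves $x$ in $\mathcal T$, so summing and reducing shows that the configuration is accepted. By Proposition 1, the lifting is leximax. ∎

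Discrimax and big-stepped probability are thus the two ends of one family. Its parameter is the majority needed to decide between equally plausible states.

Rules that respect counting allow much more freedom on ties. Let $N$ be any norm on finitely supported sequences that is invariant under permutations and sign changes. Accept $(\alpha+\tau,\beta+\tau)$ when:

- $(\alpha,\beta)$ is a nonzero nonnegative combination of pairs $(\delta_u,0)$ and $(\delta_u,\delta_v)$ with $u>v$;
- $\tau\ge0$ and $N(\tau)\le e(\alpha-\beta)$.

These configurations are closed under sums and reductions, so they define a lifting with REP and PER. A chain of ties $\tau$ followed by $A$-weight $t>0$ is accepted exactly when $N(\tau)\le t$. Different norms therefore give different liftings.

### 4.5 Dispensing with Replication

The next result uses only Definition 1.

**Theorem 5** *Every lifting is refined by leximax, count-then-leximax or count-then-leximin. These are exactly the maximal liftings. In particular, on each state space there is a probability $P$ such that $A\succ B$ implies $P(A)>P(B)$.*

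*Proof.* Put $A\succ^*B$ if $A\times[n]\succ B\times[n]$ for some $n$. By ADD and Lemma 1, any multiple of a suitable $n$ is suitable. It follows that $\succ^*$ is a lifting that satisfies REP and refines $\succ$.

By Theorem 2, its cone is contained in one of
$$\mathcal T,\qquad\{e>0\}\cup\mathcal T^0,\qquad\{e>0\}\cup\mathcal B^0.$$
Proposition 1 gives the refinement. None of these three cones contains another, so all three are maximal.

Number the tie classes upward along a linear extension. For the three rules, give each state of class $i$ the respective weight $N^i$, $1+\varepsilon N^i$ or $1-\varepsilon N^{-i}$. Choose $N$ large, then $\varepsilon>0$ small, and normalize. ∎

The strict comparisons of a lifting therefore never exhibit the inconsistency with probability found by Kraft et al. (1959).

In two further cases, the liftings with negligibility can be listed exactly without REP.

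**Theorem 6** *The liftings of weak orders that satisfy TIE and do not respect counting are exactly the following, one for each integer $m\ge1$. A nonzero net vector is accepted iff its lead is never negative, or reaches at least $m$ before first becoming negative.*

*Proof.* Each rule is closed under sums, since both summands have nonnegative leads until one of them first reaches $m$. So each is a lifting, and none respects counting.

Conversely, accepted integer vectors are closed under sums and dominance. Theorem 1 gives $k$ such that $k\delta_u-N\delta_v$ is accepted for all $N$ and $u>v$. Among accepted vectors with a negative lead, choose $x$ minimizing the largest lead $m$ attained beforehand. The initial lead $0$ is included.

Cut $k$ copies of $x$ just after their first negative lead. On one chain, place the $k$ initial pieces, then $k\delta_u-N\delta_v$, then the remaining pieces. The sum is accepted. Its lead is at most $m$ above $v$, and from $v$ onward it tends uniformly to $-\infty$ as $N$ grows.

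By dominance, $m\delta_p-N'\delta_v$ is accepted for all $N'\ge1$ and $p>v$. CON forces $m\ge1$. Any vector whose lead reaches $m$ before becoming negative dominates such a vector. Minimality of $m$ excludes all other vectors with a negative lead. ∎

Dubois and Fargier also allow complete basic relations on states whose indifference is not transitive. These correspond exactly to partial orders, with incomparability read as indifference. On this domain only one rule survives.

**Theorem 7** *If a lifting of partial orders ever prefers one state to a set of two states, it is discrimax: $A\succ B$ iff $A\ne B$ and every state of $B\setminus A$ lies below some state of $A\setminus B$.*

*Proof.* Theorem 1 applies with $m=1$. By Lemma 1, the lifting contains discrimax.

Suppose it accepts another comparison, which we may take between disjoint events. Then some maximal state of $A\cup B$ belongs to $B$. The construction of Lemma 3 gives two copies for which discrimax prefers $B\cup B'$ to $A\cup A'$. Lemma 1 gives the opposite preference, a contradiction. ∎

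In particular, the big-stepped order cannot be extended to a lifting of all complete quasi-transitive basic relations.

## 5 Conclusion

For ordinal preadditive rules, negligibility follows from a single case in which plausibility outweighs number. Under replication invariance, the rules with negligibility on weak orders run from discrimax, through supermajority rules, to big-stepped probability. Cancellation of ties selects the last of these. Admitting nontransitive indifference between states selects the first.

Under REP and PER, we have not classified the threshold comparisons of bounded-ratio rules on partial orders, nor those of supermajority rules with rational $\rho>1$. The treatment of ties by rules that respect counting is also unclassified, and it is at least as varied as the class of symmetric norms.
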